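# Uniqueness and Number of Optimal Actuators for Self-Adjoint Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing an input and an actuator shape together is a nonconvex problem. It is studied here for self-adjoint parabolic systems, with cost $\int_0^\tau(\|x\|^2+|u|^2)\,dt$ and a bound on the total $L^2$ norm of the actuators. For linear dynamics, stable or not, every nonzero initial condition has exactly one optimal actuator up to sign, and no larger number of actuators does better. A solution of the optimality equations is globally optimal exactly when its input is nonzero and of one sign. For $N$ initial conditions, $N$ actuators suffice, and with $N+1$ every local minimum is global. One unique actuator remains optimal for the Kuramoto–Sivashinsky equation and for nonlinear diffusion when the initial amplitude is small. For linear systems, uniqueness up to modal signs is proved in two further cases: the optimal actuator of least norm for the worst initial condition in a modal ellipsoid, and the optimal actuator for random uncorrelated modes (stable simple spectrum, infinite horizon).

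## I. Introduction

An actuator and its input enter a system through their product, so designing both is nonconvex even for linear dynamics. Morris [3] proved that optimal locations exist for linear systems, and Kalise, Kunisch and Sturm [4] developed a shape calculus. For semilinear systems, Edalatzadeh and Morris [1], [2] obtained existence and first-order conditions, and they note in [2] that uniqueness is not guaranteed. Existence and first-order conditions for worst-case design appear in [5]. These results do not identify the optimum among the solutions of the optimality equations.

Global results are known in special situations. In finite dimensions, Belabbas [6] showed that the optimal linear-quadratic design is essentially unique when the gain is small. Belabbas and Chen solved the dual sensor problem for systems without drift [7], and the worst-case minimum-energy problem for a positive definite system matrix [8]. Privat, Trélat and Zuazua [9] proved uniqueness of an optimal actuator set for a randomized spectral criterion. Trélat and Zuazua [10] compared different numbers of actuators under a common budget, using a worst-case criterion in finite dimensions. For cyclic matrices and short horizons they found that low-rank designs fall far short of the convex relaxation.

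The diffusion model of [1] uses a single control term $r(\xi)u(t)$ for a given initial condition. Does the initial condition determine the best shape $r$, and is anything lost by using only one actuator? For linear self-adjoint dynamics and an $L^2$ budget, the shape is determined up to sign and nothing is lost. This holds for every horizon and budget, although the problem can have arbitrarily many local minima. No earlier result of this kind is known to the author. The $L^2$ ball replaces the admissible sets of the examples in [1], about which no claim is made.

The main step is Lemma 4, a bound on the eigenvalue multiplicities of the Gramian of the adjoint state. It is a finite-horizon relative of the multiplicity bounds for Hankel operators in [11]. The passage from rank deficiency to global optimality is an idea from low-rank semidefinite programming [12], [13].

Notation is fixed in Section II. Sections III and IV treat linear systems, and Section V treats nonlinear ones. Worst and random initial conditions need different arguments, given in Sections VI and VII. Sections VIII and IX return to the two models of [1].

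## II. Notation and Definitions

Let $\mathbb X$ be a real, separable, infinite-dimensional Hilbert space, and write $(v\otimes v)y=\langle v,y\rangle v$. Throughout, $\mathcal A$ is self-adjoint on $\mathbb X$, bounded above, and has compact resolvent. Thus $\mathcal Ae_j=-\alpha_je_j$ for an orthonormal basis $(e_j)$, with $\alpha_1\le\alpha_2\le\cdots\to\infty$.

Let $\mathbb V$ be the form domain of $\mathcal A$, and
$$\mathbb W=H^1(0,\tau;\mathbb X)\cap L^2(0,\tau;D(\mathcal A)).$$
The space $\mathbb W$ embeds in $C([0,\tau];\mathbb V)$. By maximal regularity, $x\mapsto(\dot x-\mathcal Ax,x(0))$ is an isomorphism from $\mathbb W$ onto $L^2(0,\tau;\mathbb X)\times\mathbb V$. Norms and inner products in $L^2(0,\tau;\cdot)$ carry the subscript $2$. The horizon $\tau$ is finite except in Section VII.

A design with $m$ actuators is an operator $\mathcal B:\mathbb R^m\to\mathbb X$, whose columns are the actuator shapes. For a fixed budget $\beta>0$, the admissible designs form the set
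$$K_m=\{\mathcal B:\operatorname{tr}\mathcal B^*\mathcal B\le\beta^2\}.$$
When $m=1$, $\mathcal B$ is identified with its column $r$. Finally, set
$$s_\mu(t)=\frac{\sinh\mu(\tau-t)}{\sinh\mu\tau},\qquad s_0(t)=1-\frac t\tau .$$

## III. Linear Parabolic Systems

Fix $x_0^1,\dots,x_0^N\in\mathbb X$, not all zero. They share one design, and each has its own input $u^i\in L^2(0,\tau;\mathbb R^m)$. The states are the mild solutions of
$$\dot x^i=\mathcal Ax^i+\mathcal Bu^i,\qquad x^i(0)=x_0^i .$$
With $x=(x^i)$ and $u=(u^i)$, the problem is
$$\min\ J(u,\mathcal B)=\|x\|_2^2+\|u\|_2^2\quad\text{over all }u\text{ and }\mathcal B\in K_m. \tag{P}$$

**Lemma 1.** *The cost $J$ is weakly sequentially lower semicontinuous, and so is $\mathcal B\mapsto\min_uJ$. A minimizer exists when $\mathcal B$ ranges over any nonempty weakly closed subset of $K_m$.*

*Proof.* If $u_n\rightharpoonup u$ and $\mathcal B_n\rightharpoonup\mathcal B$, testing against products $h(t)v$ shows that $\mathcal B_nu_n\rightharpoonup\mathcal Bu$. The state is a continuous affine function of this forcing. The claims follow because $K_m$ is weakly compact and $J\ge\|u\|_2^2$. ∎

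Define the adjoint states $p^i\in\mathbb W$ and their Gramian by
$$\dot p^i=-\mathcal Ap^i-x^i,\quad p^i(\tau)=0,\qquad \mathcal G=\sum_i\int_0^\tau p^i\otimes p^i\,dt .$$
The operator $\mathcal G$ is compact and nonnegative, and it is nonzero because $x\ne0$. If a change $\tilde f$ of the forcing changes the state by $\tilde x$, integration by parts gives
$$\langle x,\tilde x\rangle_2=\langle p,\tilde f\rangle_2. \tag{1}$$

**Definition 2.** An admissible pair $(u,\mathcal B)$ is *stationary* if, for some $\nu\ge0$,
$$u^i=-\mathcal B^*p^i,\qquad \mathcal G\mathcal B=\nu\mathcal B,\qquad \nu(\operatorname{tr}\mathcal B^*\mathcal B-\beta^2)=0. \tag{2}$$

These are the optimality conditions of [1], with a multiplier for the budget. They imply
$$\|u\|_2^2=\operatorname{tr}\mathcal B^*\mathcal G\mathcal B=\nu\beta^2. \tag{3}$$

**Lemma 3.** *Every local minimizer of* (P) *is stationary with $\nu>0$. If $(u,\mathcal B)$ is stationary, then every pair $(u',\mathcal B')$, with any number of actuators, satisfies*
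$$J(u',\mathcal B')-J(u,\mathcal B)=\|x'-x\|_2^2+\Delta, \tag{4}$$
*where*
$$\Delta=\|u'+\mathcal B'^*p\|_2^2+\nu\beta^2-\operatorname{tr}\mathcal B'^*\mathcal G\mathcal B' .$$

*Proof.* By (1), the gradients of $J$ in $u$ and $\mathcal B$ are $2(u+\mathcal B^*p)$ and $2\sum_i\int p^i(u^i)^\top dt$. The multiplier rule on a ball gives (2).

If $\nu=0$, then $u=0$ by (3), and the cost of the zero input does not depend on the design. Arbitrarily near $\mathcal B$ there is $\mathcal B'\in K_m$ with $\mathcal G\mathcal B'\neq0$. With this design, the input $-\epsilon\mathcal B'^*p$ changes the cost by $-2\epsilon\operatorname{tr}\mathcal B'^*\mathcal G\mathcal B'+O(\epsilon^2)$. This contradicts local minimality.

Finally, (2) and (3) give
$$2\langle p,\mathcal B'u'-\mathcal Bu\rangle_2+\|u'\|_2^2-\|u\|_2^2=\Delta. \tag{5}$$
Expanding $\|x'\|_2^2$ about $x$ and using (1) yields (4). ∎

The next lemma relies on self-adjointness and on the state weight being the identity. Let $(\phi_k)$ be an orthonormal eigenbasis of $\mathcal A^2+\mathcal B\mathcal B^*$, with eigenvalues $\mu_k^2\ge0$.

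**Lemma 4.** *Suppose that $u^i=-\mathcal B^*p^i$ for all $i$. Then*
$$\langle p^i(t),\phi_k\rangle=\langle p^i(0),\phi_k\rangle\,s_{\mu_k}(t), \tag{6}$$
*and every positive eigenvalue of $\mathcal G$ has multiplicity at most $N$.*

*Proof.* Put $p_k^i=\langle p^i,\phi_k\rangle$, so that $\dot p^i_k=-\langle p^i,\mathcal A\phi_k\rangle-\langle x^i,\phi_k\rangle$. Since $\phi_k\in D(\mathcal A^2)$, this can be differentiated again. The terms containing $x^i$ cancel, leaving
$$\ddot p_k^i=\langle p^i,(\mathcal A^2+\mathcal B\mathcal B^*)\phi_k\rangle=\mu_k^2p_k^i .$$
Together with $p^i(\tau)=0$, this proves (6).

Let $\mathcal Gv=\nu v$ with $\nu>0$, and suppose that $\langle v,p^i(0)\rangle=0$ for all $i$. Then $h^i=\langle v,p^i\rangle$ belongs to $H_0^1(0,\tau)$. With $v_k=\langle v,\phi_k\rangle$, the eigenvalue equation reads $\nu v_k=\sum_i\int h^ip_k^i\,dt$. Hence
$$\nu\mu_k^2v_k=\sum_i\int_0^\tau h^i\ddot p_k^i\,dt=-\sum_i\int_0^\tau\dot h^i\dot p_k^i\,dt .$$
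Multiply by $v_k$ and sum over $k$, which is allowed because $\dot p^i\in L^2(0,\tau;\mathbb X)$. The result is
$$0\le\nu\sum_k\mu_k^2v_k^2=-\sum_i\|\dot h^i\|_2^2 .$$
Thus every $h^i$ vanishes, and $v=0$. The map $v\mapsto(\langle v,p^i(0)\rangle)_i\in\mathbb R^N$ is therefore injective on the eigenspace. ∎

## IV. Optimal Actuator Design

**Theorem 5.** *There is a nonnegative operator $\mathcal Z$, of trace $\beta^2$ and rank at most $N$, for which the following hold.*

*a. For every $m\ge N$, the optimal designs for* (P) *are exactly those with $\mathcal B\mathcal B^*=\mathcal Z$. The optimal states and cost are the same for all such $m$.*

*b. For $m\ge N$, a stationary pair is optimal if and only if $\mathcal G\le\nu I$.*

*c. For $m\ge N+1$, every local minimizer is global.*

*Proof.* By (4), a stationary pair with $\mathcal G\le\nu I$ is optimal among designs with any number of actuators.

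Let $m\ge N+1$ and let $(u,\mathcal B)$ be a local minimizer. Lemmas 3 and 4 give $\operatorname{rank}\mathcal B\le N$, so $\mathcal Ba=0$ for some unit vector $a\in\mathbb R^m$. For a unit vector $v\in\mathbb X$, set
$$\mathcal B'=\sqrt{1-\epsilon^2}\,\mathcal B+\epsilon\beta\,va^\top,\qquad u'=-\mathcal B'^*p .$$
Then $\mathcal B'\mathcal B'^*=(1-\epsilon^2)\mathcal B\mathcal B^*+\epsilon^2\beta^2v\otimes v$. So $\mathcal B'\in K_m$, and the forcing changes by $O(\epsilon^2)$. By (4),
$$J(u',\mathcal B')-J(u,\mathcal B)=\epsilon^2\beta^2\big(\nu-\langle\mathcal Gv,v\rangle\big)+O(\epsilon^4).$$
Hence $\mathcal G\le\nu I$, which proves (c).

Now fix a minimizer $(u,\mathcal B)$ for $m=N+1$, and put $\mathcal Z=\mathcal B\mathcal B^*$. Each $K_m$ with $m\ge N$ contains designs with $\mathcal B'\mathcal B'^*=\mathcal Z$. For any of them, the input $-\mathcal B'^*p$ gives the same forcing and has the same norm as $u$. These designs are therefore optimal.

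Conversely, let $(u',\mathcal B')$ be optimal for some $m\ge N$. Then (4) forces
$$x'=x,\qquad u'=-\mathcal B'^*p,\qquad \mathcal G\mathcal B'=\nu\mathcal B'.$$
This pair has the same Gramian and multiplier as $(u,\mathcal B)$, which proves (b). Put $\mathcal Z'=\mathcal B'\mathcal B'^*$. Equal states have equal forcings, so $(\mathcal Z'-\mathcal Z)p^i=0$ for all $i$. Thus $0=(\mathcal Z'-\mathcal Z)\mathcal G=\nu(\mathcal Z'-\mathcal Z)$, which proves (a). ∎

The bound $N$ is attained. Take $x_0^i=e_i$. Reversing the sign of any one mode maps optimal designs to optimal designs, so $\mathcal Z$ is diagonal. If its rank is less than $N$, one of the first $N$ modes is uncontrolled, and the cost is at least $\int_0^\tau e^{-2\alpha_Nt}dt$. The actuators $\beta e_i/\sqrt N$ give a cost that tends to zero as $\beta\to\infty$. So the rank is $N$ for large $\beta$.

For one initial condition, global optimality can be read from the input.

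**Theorem 6.** *Let $N=m=1$. Problem* (P) *has exactly two minimizers, $\pm(u^o,r^o)$, and no design with more actuators has lower cost. A stationary pair is optimal if and only if its input is not identically zero and does not change sign. Moreover, $|u^o|$ is completely monotone on $(0,\tau)$.*

*Proof.* The first statement follows from Theorem 5(a), since $J$ is strictly convex in $u$.

For a stationary pair, define $\Gamma:L^2(0,\tau)\to\mathbb X$ by $\Gamma h=\int hp\,dt$. Then $\mathcal G=\Gamma\Gamma^*$, $u=-\Gamma^*r$ and $\Gamma^*\Gamma u=\nu u$. By (6), and because $p\ne0$, the kernel of $\Gamma^*\Gamma$ satisfies
$$\langle p(t),p(t')\rangle=\sum_kp_k(0)^2s_{\mu_k}(t)s_{\mu_k}(t')>0\qquad(t,t'<\tau).$$
A compact nonnegative integral operator with positive kernel has a simple largest eigenvalue with a positive eigenfunction [14, Theorem XIII.43]. Eigenfunctions for other eigenvalues are orthogonal to this one, so they change sign. The criterion follows from Theorem 5(b).

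Choose the minimizer with $u\le0$. From $\nu r=-\Gamma u$,
$$|u(t)|=\langle r,p(t)\rangle=\frac1\nu\sum_kp_k(0)^2\,\langle|u|,s_{\mu_k}\rangle_2\;s_{\mu_k}(t).$$
The coefficients are nonnegative and summable, and $(-1)^ns_\mu^{(n)}\ge0$. For each $n$, these derivatives are bounded uniformly in $\mu$ on compact subsets of $(0,\tau)$, so the series may be differentiated term by term. ∎

The extra actuator in Theorem 5(c) cannot be dropped in general.

**Proposition 7.** *Let $N=m=1$. For every $n$ there are $x_0$ and $\beta$ for which* (P) *has at least $2^n$ local minimizers.*

*Proof.* Choose eigenvalues $0<a_1<\dots<a_n$ of $-\mathcal A$, with unit eigenvectors $\psi_j$, and a number $a_{n+1}>a_n$. Require $e^{-2a_1\tau}\le\frac12$, and put $x_0=\sum_j\sqrt{2a_j}\,\psi_j$. Any actuator orthogonal to some $\psi_j$ has cost at least $\frac12$.

Given $\sigma\in\{\pm1\}^n$, let $r=\sum_j\sigma_j\sqrt{2a_j}\,\psi_j$, and let $u$ have Laplace transform
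$$\hat u(z)=-\frac{\sigma_na_{n+1}}{z+a_{n+1}}\prod_{j<n,\ \sigma_j\ne\sigma_{j+1}}\frac{z-\sqrt{a_ja_{j+1}}}{z+\sqrt{a_ja_{j+1}}}.$$
Since $|\hat u|\le1$ on the imaginary axis, the Plancherel and Poisson formulas give
$$\int_0^\infty\langle x,\psi_j\rangle^2dt=\frac{a_j}\pi\int_{\mathbb R}\frac{|1+\sigma_j\hat u(i\omega)|^2}{a_j^2+\omega^2}\,d\omega\le2+2\sigma_j\hat u(a_j).$$
As all the ratios $a_{j+1}/a_j$ tend to infinity, $\hat u(a_j)\to-\sigma_j$. Fix them so that $\|x\|_2^2<\frac14$ for every $\sigma$.

Replacing $(u,r)$ by $(u/\theta,\theta r)$, with $\theta=\beta/\|r\|$, leaves the state unchanged. For large $\beta$ the cost is then below $\frac12$. Minimize $J$ under the additional constraints $\sigma_j\langle r,\psi_j\rangle\ge0$. None of them is active at a minimizer, which is therefore a local minimizer of (P) with sign pattern $\sigma$. ∎

## V. Nonlinear Parabolic Systems

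Consider (P) with $N=1$ for the system
$$\dot x=\mathcal Ax+\mathcal F(x)+\mathcal Bu,\qquad x(0)=\epsilon y. \tag{7}$$
Assume that $\mathcal F:\mathbb V\to\mathbb X$ is of class $C^2$, with $\mathcal F(0)=0$ and $\mathcal F'(0)=0$. Solutions in $\mathbb W$ are unique because $\mathcal F$ is locally Lipschitz. The cost is taken to be $+\infty$ if there is no such solution.

**Theorem 8.** *For every $y\in\mathbb V\setminus\{0\}$, $\tau$ and $\beta$, there is $\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$. With one actuator, the problem has exactly two minimizers $\pm(u^o,r^o)$. With any number $m$ of actuators, the minimizers are the pairs $(u^oa,\,r^oa^\top)$, where $a\in\mathbb R^m$ is a unit vector.*

*Proof.* By the implicit function theorem, the solution $\mathcal S(x_0,f)\in\mathbb W$ with initial condition $x_0$ and forcing $f$ is a $C^2$ function near $(0,0)$. Set
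$$H_\epsilon(f)=\|\epsilon^{-1}\mathcal S(\epsilon y,\epsilon f)\|_2^2 .$$
After dividing the input by $\epsilon$ and the cost by $\epsilon^2$, the cost is $J_\epsilon=H_\epsilon(\mathcal Bu)+\|u\|_2^2$. Let $H_0$ and $J_0$ be the corresponding functions for the linear system started at $y$. Denote the optimal quantities for that system by $x_*,p_*,\mathcal G_*,\nu_*$.

Put $R=\beta(H_0(0)+1)^{1/2}$. The $C^2$ norm $\eta$ of $H_\epsilon-H_0$ on the ball of radius $2R$ tends to zero with $\epsilon$. Once $\eta<1$, pairs with $\|\mathcal Bu\|_2>R$ cost more than the zero input and may be ignored.

For $m=1$, the problem amounts to minimizing $H_\epsilon(f)+\beta^{-2}\|f\|_2^2$ over products $f=ru$ with $\|f\|_2\le R$. This set is weakly compact, by the proof of Lemma 1. For small $\eta$ the function is convex and continuous on the ball. So a minimizer $(u,r)$ exists, with $\|r\|=\beta$. It satisfies (2) and (3), with $p=\frac12\nabla H_\epsilon(ru)$ and $\mathcal G=\int p\otimes p\,dt$.

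This pair has $J_0(u,r)\le\min J_0+2\eta$. By (4), its state in the linear system tends to $x_*$ in $L^2$ as $\epsilon\to0$. It follows that $p\to p_*$ in $L^2$, that $\mathcal G\to\mathcal G_*$ in norm, and that $\nu=\|u\|_2^2/\beta^2\to\nu_*$. By Lemma 4 and Theorem 5, $\nu_*$ is the largest eigenvalue of $\mathcal G_*$ and is simple. Hence, for small $\epsilon$,
$$\mathcal G\le(\nu-\delta)I+\delta\mathcal P,\qquad\mathcal P=\beta^{-2}r\otimes r,$$
with $\delta\in(0,\nu)$ independent of $\epsilon$.

Let $(u',\mathcal B')$ be a competitor with any $m$. Put $\mathcal Z'=\mathcal B'\mathcal B'^*$ and $\kappa=\beta^2-\operatorname{tr}\mathcal P\mathcal Z'\ge0$. With $\Delta$ as in Lemma 3,
$$\Delta\ge\|u'+\mathcal B'^*p\|_2^2+\delta\kappa,\qquad\operatorname{tr}\,(\beta^2\mathcal P-\mathcal Z')^2\le2\beta^2\kappa .$$
Since $\mathcal B'u'-ru=\mathcal B'(u'+\mathcal B'^*p)+(\beta^2\mathcal P-\mathcal Z')p$, these bounds give
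$$\|\mathcal B'u'-ru\|_2^2\le2\beta^2\|u'+\mathcal B'^*p\|_2^2+4\nu\beta^2\kappa\le\frac{4\nu\beta^2}\delta\,\Delta .$$
The Hessian of $H_\epsilon$ is bounded below by $-\eta$. Taylor's formula and (5) now yield
$$J_\epsilon(u',\mathcal B')-J_\epsilon(u,r)\ge\Big(1-\frac{2\eta\nu\beta^2}\delta\Big)\Delta .$$
For small $\epsilon$ the factor is positive, so no competitor is better. Equal cost forces $\Delta=0$, that is, $\mathcal Z'=r\otimes r$ and $u'=-\mathcal B'^*p$. These are the pairs in the statement. ∎

## VI. Worst Initial Condition

Return to linear dynamics with one actuator. From here on, subscripts on elements of $\mathbb X$ denote coordinates in $(e_j)$. Given weights $n_j$ with $\inf n_j>0$, define
$$\Psi(r)=\sup\Big\{\min_uJ(u,r;x_0):\ \sum_jn_jx_{0,j}^2\le1\Big\},\qquad\gamma^o=\min_{\|r\|\le\beta}\Psi(r)>0.$$
By Lemma 1, minimizers exist, and some of them have least norm.

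Without control, mode $j$ has cost $\gamma_j=n_j^{-1}\int_0^\tau e^{-2\alpha_jt}dt$, and $\gamma_j\to0$. For $k\ge1$, put
$$\omega_k=\frac{k\pi}\tau,\qquad g_{kj}=\frac1{\alpha_j^2+\omega_k^2},\qquad D_j(\gamma)=\frac1{n_j}\Big(\frac1\gamma-\frac1{\gamma_j}\Big).$$

**Lemma 9.** *For $\gamma>0$, the bound $\Psi(r)\le\gamma$ holds if and only if, for all $y\in\mathbb V$,*
$$Z_r(y):=\frac2\tau\sum_k\frac{\omega_k^2\big(\sum_jg_{kj}r_jy_j\big)^2}{1+\sum_jg_{kj}r_j^2}\ \ge\ \sum_jD_j(\gamma)y_j^2. \tag{8}$$

*Proof.* For $p\in\mathbb W$ with $p(\tau)=0$, let $Q(p)=\|\dot p+\mathcal Ap\|_2^2+\|\langle r,p\rangle\|_2^2$. For every input,
$$2\langle x_0,p(0)\rangle=-2\int_0^\tau\big(\langle x,\dot p+\mathcal Ap\rangle+u\langle r,p\rangle\big)dt\le J+Q(p).$$
Equality holds for the optimal input and its adjoint state. With $Y_r(y)=\inf\{Q(p):p(0)=y\}$, it follows that
$$\min_uJ=\max_y\big(2\langle x_0,y\rangle-Y_r(y)\big).$$
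Hence $\Psi(r)\le\gamma$ is equivalent to
$$Y_r(y)\ge\sum_j\frac{y_j^2}{\gamma n_j}\quad\text{for all }y\in\mathbb V. \tag{9}$$

Write $p_j=y_js_{\alpha_j}+h_j$ with $h_j\in H_0^1(0,\tau)$. In the basis $\sqrt{2/\tau}\sin\omega_kt$, the function $s_{\alpha_j}$ has coefficients $\sqrt{2/\tau}\,\omega_kg_{kj}$. If $h_{jk}$ are those of $h_j$, then
$$Q(p)=\sum_j\frac{y_j^2}{n_j\gamma_j}+\sum_k\Big[\sum_j\frac{h_{jk}^2}{g_{kj}}+\Big(\sqrt{\tfrac2\tau}\,\omega_k\sum_jg_{kj}r_jy_j+\sum_jr_jh_{jk}\Big)^2\Big].$$
Minimizing each bracket gives $Y_r(y)=\sum_jy_j^2/(n_j\gamma_j)+Z_r(y)$. So (9) is (8). ∎

**Theorem 10.** *Let $S$ be the finite set $\{j:\gamma_j>\gamma^o\}$, and let $g_k=(g_{kj})_{j\in S}$. The minimizers of $\Psi$ of least norm are exactly the actuators $\sum_{j\in S}\pm t_j^{-1/2}e_j$, where $t\in(0,\infty)^S$ is the unique solution of the convex program*
$$\min\sum_{j\in S}\frac1{t_j}\quad\text{subject to}\quad\frac2\tau\sum_k\frac{\omega_k^2\,g_kg_k^\top}{1+\sum_{j\in S}g_{kj}/t_j}\ge\operatorname{diag}\big(D_j(\gamma^o)t_j\big). \tag{10}$$
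*If $\gamma^o$ is not one of the numbers $\gamma_j$, there are no other minimizers.*

*Proof.* Let $r$ satisfy (8) with $\gamma=\gamma^o$. Taking $y=e_j$ shows that $r_j\ne0$ for $j\in S$. Let primes denote truncation to $S$. Since $D_j\le0$ outside $S$,
$$Z_{r'}(y)\ge Z_r(y')\ge\sum_{j\in S}D_jy_j^2\ge\sum_jD_jy_j^2 .$$
So $r'$ is also optimal, and a minimizer of least norm has support exactly $S$. For actuators with this support, the substitutions $t_j=r_j^{-2}$ and $v_j=r_jy_j$ turn (8) into the constraint in (10).

This constraint is convex, because
$$\Big(1+\sum_j\frac{g_{kj}}{t_j}\Big)^{-1}=\min_h\Big[\Big(1-\sum_jh_j\Big)^2+\sum_j\frac{t_jh_j^2}{g_{kj}}\Big]$$
is a minimum of affine functions of $t$. The objective $\|r\|^2=\sum1/t_j$ is strictly convex, so $t$ is unique.

Suppose now that $\gamma^o\ne\gamma_j$ for all $j$, and that a minimizer of least norm has $\|r\|<\beta$. Choose $\theta>1$ with $\theta\|r\|\le\beta$. The denominators in (8) are bounded, so $Z_{\theta r}\ge(1+\eta)Z_r$ for some $\eta>0$. For $\gamma$ slightly below $\gamma^o$, one has $D_j(\gamma)\le(1+\eta)D_j(\gamma^o)$ on $S$ and $D_j(\gamma)\le0$ elsewhere. Then $\Psi(\theta r)\le\gamma$, a contradiction. So the least norm is $\beta$, and every minimizer has least norm. ∎

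**Proposition 11.** *If $\alpha_1+\alpha_2\ge0$ and $(n_j)$ is nondecreasing, then $\beta e_1$ minimizes $\Psi$, and*
$$\gamma^o=\max\Big\{\gamma_2,\ \frac1{n_1(\alpha_1+\mu\coth\mu\tau)}\Big\},\qquad\mu=\sqrt{\alpha_1^2+\beta^2}.$$

*Proof.* For a unit vector $y\in D(\mathcal A)$, let $\rho^2=\|\mathcal Ay\|^2+\langle r,y\rangle^2$. The trial function $p=s_\rho y$ gives
$$Y_r(y)\le-\langle\mathcal Ay,y\rangle+\rho\coth\rho\tau .$$
Use this in (9), first with $y\in\operatorname{span}\{e_1,e_2\}$ orthogonal to $r$, and then with $y=e_1$. This bounds $\Psi(r)$ below by each of the two numbers. For $r=\beta e_1$ the modes decouple, and $\Psi(r)$ equals their maximum. ∎

The exception in Theorem 10 therefore occurs. In the setting of Proposition 11, for large $\beta$, the actuator $\theta e_1$ is optimal for an interval of values of $\theta$.

For unstable systems, $S$ can be large. Suppose that the nonnegative eigenvalues of $\mathcal A$ are simple. Then one actuator stabilizes the system, so $\gamma^o$ stays bounded as $\tau\to\infty$. The corresponding $\gamma_j$ do not, so $S$ contains all these modes for long horizons.

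## VII. Random Initial Condition

In this section the dynamics are linear, $m=1$, $\tau=\infty$, and $0<\alpha_1<\alpha_2<\cdots$. The optimal cost is $\langle\Pi(r)x_0,x_0\rangle$, where $\Pi(r)$ is the unique nonnegative solution of the algebraic Riccati equation [15, Chapter 6]. Let $x_0$ have centred, uncorrelated coordinates with summable variances $\sigma_j$, not all zero. The expected cost is
$$\Phi(r)=\sum_j\sigma_j\langle\Pi(r)e_j,e_j\rangle .$$

This problem becomes convex when the squared feedback gains are used as coordinates. Let $r\in\operatorname{span}\{e_1,\dots,e_n\}$ and $k=\Pi r$. On this subspace the Riccati equation reads
$$\Pi_{ij}=C_{ij}(\delta_{ij}-k_ik_j),\qquad C_{ij}=(\alpha_i+\alpha_j)^{-1}. \tag{11}$$
Put $c_j=2\alpha_jk_j^2$. The Cauchy matrix $C$ is positive definite, and the matrix (11) is positive definite exactly when $c$ lies in the convex set
$$\mathcal D=\{c\in[0,\infty)^n:\operatorname{diag}c<C^{-1}\}.$$
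Every $c\in\mathcal D$ comes from an actuator, namely $r=\Pi^{-1}k$. The equation $k=\Pi r$ gives
$$r_j=2\alpha_jk_jd_j,\qquad d_j=1+\sum_iC_{ji}c_id_i. \tag{12}$$
The Neumann series for $(d_j)$ converges on $\mathcal D$, so $d_j\ge1$. Thus $c$ determines each $|r_j|$, and $E(c)=\|r\|^2$ is well defined.

**Lemma 12.** *The function $E$ is strictly convex on $\mathcal D$.*

System (12) has the form of the Kay–Moses equations for reflectionless potentials [16]. The function $M$ below plays the role of their Weyl function, and the last step is the easy half of Loewner's theorem.

*Proof.* For a rational function $h$ without poles on $(0,\infty)$, write $h_j=h(\alpha_j)$ and
$$(Th)(z)=\sum_j\frac{c_jh_j}{z+\alpha_j},\qquad[h,h']=\sum_jc_jh_jh'_j .$$
The operator $I-T$ is invertible, and it is symmetric for this form. Define
$$d=(I-T)^{-1}1,\qquad q=(I-T)^{-1}z,\qquad G_l=(I-T)^{-1}(z+\alpha_l)^{-1},$$
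and put $\rho=[1,d]$ and $b=q+\rho d$. Applying the Riccati equation to $r$ on both sides gives $E=2[z,d]+\rho^2$.

Let $\partial_l=\partial/\partial c_l$. Then $\partial_ld=d_lG_l$ and $\partial_lq=q_lG_l$. By symmetry, $[1,G_l]=d_l-1$ and $[z,G_l]=q_l-\alpha_l$. It follows that $\partial_l\rho=d_l^2$, that $\partial_lE=2d_lb_l$, and that
$$\partial_j\partial_lE=2G_l(\alpha_j)(d_lb_j+d_jb_l)+2d_j^2d_l^2 .$$

For $h=(z^2-\alpha_l^2)G_l$, direct expansion gives $(I-T)h=d_lz+\text{const}$. Since $h(\alpha_l)=0$, this forces $h=d_lb-b_ld$. With $M=b/d$, therefore,
$$\partial_j\partial_lE=2d_j^2d_l^2\Big(1+\frac{M(\alpha_j)^2-M(\alpha_l)^2}{\alpha_j^2-\alpha_l^2}\Big), \tag{13}$$
where the quotient is a derivative when $j=l$.

Let $c\ne0$. Comparing residues at $\pm\alpha_j$ and behaviour at infinity shows that
$$d(z)d(-z)=1+\sum_j\frac{r_j^2}{\alpha_j^2-z^2},\qquad b(z)d(-z)-b(-z)d(z)=2z .$$
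The first of these is Kalman's return-difference identity [17]. The residues of $d$ are nonnegative, so its zeros $-\zeta_i$ are simple and negative. Also $M(z)=z+O(1/z)$ at infinity. Hence $M(z)=z+\sum_ia_i/(z+\zeta_i)$ with real $a_i$. Dividing the second identity by the first gives
$$1-\sum_i\frac{a_i}{\zeta_i^2-z^2}=\Big(1+\sum_j\frac{r_j^2}{\alpha_j^2-z^2}\Big)^{-1}.$$
The right side is a nonconstant decreasing function of real $z^2$ between its poles. So the $a_i$ are nonnegative and not all zero. For $\omega>0$ this gives
$$\operatorname{Re}M(i\omega)>0,\qquad\operatorname{Im}M(i\omega)=\omega/|d(i\omega)|^2>0,$$
and hence $\operatorname{Im}[M(i\omega)^2]>0$.

The rational function $M^2-z^2$ is bounded in the closed right half-plane. By Cauchy's formula, for $z>0$,
$$M(z)^2=z^2+\text{const}-\frac2\pi\int_0^\infty\frac{\omega\operatorname{Im}[M(i\omega)^2]}{\omega^2+z^2}\,d\omega .$$
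The bracket in (13) therefore equals
$$2+\frac2\pi\int_0^\infty\frac{\omega\operatorname{Im}[M(i\omega)^2]}{(\omega^2+\alpha_j^2)(\omega^2+\alpha_l^2)}\,d\omega .$$
This matrix is positive definite because the $\alpha_j$ are distinct. So the Hessian of $E$ is positive definite on $\mathcal D\setminus\{0\}$, which proves strict convexity. ∎

**Theorem 13.** *Under the assumptions of this section, $\Phi$ has a minimizer on $\|r\|\le\beta$. It has finitely many nonzero coordinates and is unique up to their signs.*

*Proof.* Lemma 1 remains valid because the semigroup is exponentially stable, so a minimizer $r$ exists by Fatou's lemma. Let $u^j$ be its optimal input for $x_0=e_j$. Since $\Phi(r)<\Phi(0)$, there is $U>0$ with $\sum_{j\le n}\sigma_j\|u^j\|_2^2\ge U$ for all large $n$.

Let $r'$ be the truncation of $r$ to $j\le n$, and let $\theta=\beta/\|r'\|$. Use the actuator $\theta r'$, with input $u^j/\theta$ for $j\le n$ and zero input for $j>n$. For $j\le n$, the cost falls by at least $\beta^{-2}\|r-r'\|^2\|u^j\|_2^2$. For $j>n$, the new cost is $1/(2\alpha_j)$. The old cost was at least that of mode $j$ alone, which is
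$$\Big(\alpha_j+\sqrt{\alpha_j^2+r_j^2}\Big)^{-1}\ge\frac1{2\alpha_j}-\frac{r_j^2}{8\alpha_j^3}.$$
Optimality of $r$ now gives
$$0\le\|r-r'\|^2\Big(\sup_{j>n}\frac{\sigma_j}{8\alpha_j^3}-\frac U{\beta^2}\Big),$$
so $r=r'$ for large $n$.

Any two minimizers thus lie in a common $\operatorname{span}\{e_1,\dots,e_n\}$. There, by (11),
$$\Phi=\Phi(0)-\sum_j\frac{\sigma_jc_j}{4\alpha_j^2}.$$
If their vectors $c$ differed, the midpoint would have the same cost, and $E<\beta^2$ by Lemma 12. A slightly larger multiple of the midpoint would then be admissible and have lower cost. ∎

## VIII. Kuramoto–Sivashinsky Equation

Consider, for $\xi\in(0,1)$,
$$w_t+w_{\xi\xi\xi\xi}+\lambda w_{\xi\xi}+ww_\xi=\sum_{l=1}^mr^l(\xi)u_l(t),$$
with $w=w_\xi=0$ at both ends and $\sum_l\|r^l\|_{L^2}^2\le\beta^2$. On $\mathbb X=L^2(0,1)$, the operator $\mathcal A=-\partial_\xi^4-\lambda\partial_\xi^2$ with domain $H^4\cap H_0^2$ satisfies the standing assumptions, and $\mathbb V=H_0^2$. The map $\mathcal F(w)=-ww_\xi$ is continuous and quadratic from $\mathbb V$ to $\mathbb X$. Theorem 8 gives the following.

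**Corollary 14.** *Fix $\lambda\in\mathbb R$, $\tau$, $\beta$ and a nonzero $y\in H_0^2$. For $w(0)=\epsilon y$ with $\epsilon>0$ small enough, the optimal single actuator and its input are unique up to a common sign. No larger number of actuators gives a lower cost.*

For the linearized equation, Theorems 5, 6 and 10 hold for every $\lambda$ and need no smallness. In Theorem 10, the choice $n_j=1$ gives the unit ball of $L^2$.

Theorem 13 applies to the linearized equation when $\lambda<4\pi^2$. In that case all $\alpha_j$ are positive [18], and they are also simple. A multiple one would have an eigenfunction with $w=w_\xi=w_{\xi\xi}=0$ at $\xi=0$. Such a function is a multiple of $a^{-1}\sinh a\xi-b^{-1}\sin b\xi$ for some $a,b>0$, which does not vanish at $\xi=1$.

## IX. Nonlinear Diffusion

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, and consider
$$w_t=\Delta w+F(w)+\sum_{l=1}^mr^l(\xi)u_l(t),$$
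with the same budget. As in [1], impose a Dirichlet condition on $\Gamma_0\subset\partial\Omega$ and a Neumann condition elsewhere. Assume that $F\in C^2(\mathbb R)$, that $F(0)=0$, and that $F''$ has polynomial growth.

Define $\mathcal A=\Delta+F'(0)$ on $L^2(\Omega)$ through its form on $\mathbb V=H^1_{\Gamma_0}(\Omega)$, and put $\mathcal F(w)=F(w)-F'(0)w$. Since $\mathbb V$ embeds in every $L^q$ with $q<\infty$, the map $w\mapsto F''(w)$ is continuous from $\mathbb V$ to $L^6$. By Hölder's inequality, $\mathcal F$ is $C^2$ from $\mathbb V$ to $L^2$. Theorem 8 applies again.

**Corollary 15.** *Fix $\tau$, $\beta$ and a nonzero $y\in H^1_{\Gamma_0}(\Omega)$. For $w(0)=\epsilon y$ with $\epsilon>0$ small enough, the conclusions of Corollary 14 hold. If $F$ is linear, they hold for every nonzero $w(0)\in L^2(\Omega)$.*

For linear $F$ and one actuator, let $f$ be the adjoint state. By Theorem 6, the system
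$$u(t)=-\int_\Omega rf\,d\xi,\qquad\int_0^\tau uf\,dt=-\nu r,\qquad\|r\|_{L^2}=\beta$$
has exactly one solution with $\nu>0$ and $u\le0$, and that solution is the global optimum. The interior condition $\int_0^\tau uf\,dt=0$ displayed in [1] is the case $\nu=0$, which by (3) holds only when $u=0$.

For $F=0$, Proposition 11 applies with $n_j=1+\alpha_j$. The first eigenfunction, scaled to norm $\beta$, is thus optimal against the worst initial condition in the unit ball of $H^1_{\Gamma_0}$.

## X. Conclusion

For linear self-adjoint parabolic systems with identity state weight and an $L^2$ budget, the optimal design for $N$ initial conditions is unique up to an orthogonal change of inputs, provided that at least $N$ actuators are allowed. More than $N$ are never needed, but allowing one more removes all non-global local minima. For a single initial condition, the sign of the input certifies global optimality. Under the assumptions of Sections VI and VII, the worst-case and averaged problems for one actuator reduce to finite-dimensional convex programs.

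For nonlinear systems, uniqueness was proved only for small initial amplitudes. Large data, other state weights and non-self-adjoint generators remain open.
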